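# A Sharp Convergence Criterion for Projections onto Unions of Uniformly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a closed convex subset of a Hilbert space. Let $S$ be a proximinal set which is a union of arbitrarily many closed uniformly convex sets, all meeting $K$ and all having the same modulus $b$. We determine the moduli for which alternating projections between $S$ and $K$ always converge strongly. They are those for which $\log^+(1/b^*)$ is integrable at zero, where $b^*$ is an explicit regularisation of $b$. When the integral diverges, convergence already fails for a plane and a compact union of ellipsoids in $\mathbb R^3$. The same criterion decides whether the summability hypothesis of Chrétien and Bondon can be removed for parallel projections with fixed weights and relaxation parameters in a compact subset of $(0,2)$. For alternating projections between two nonconvex sets, it cannot be removed even when the modulus is quadratic.

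**Keywords:** projection methods; nonconvex sets; modulus of convexity; strong convergence

## 1. Introduction

### 1.1. Background and Question

Projection methods onto finitely many uniformly convex sets with a common point converge strongly, however small the modulus of convexity may be [3,4]. Chrétien and Bondon [1,2] considered sets which are only unions of convex pieces. Their strong convergence theorem ([1], Theorem 1) assumes that the pieces are uniformly convex with a common modulus, and makes two hypotheses on the iteration. The pieces used at step $n$ must share a point $z_n$, and these points must satisfy

$$\sum_n|z_{n+1}-z_n|<+\infty. \tag{1}$$

Here too, the size of the modulus plays no role.

The first hypothesis can be guaranteed by the geometry of the sets. The second is hard to check before the iterates are known, unless one point lies in every piece. We therefore ask: *how convex must the pieces be for (1) to become unnecessary?*

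The literature on nonconvex projections does not seem to address this question. The convergence results for unions of convex sets in [6–9] concern finite unions. For countable unions, Bauschke and Noll [6] produced a circle of cluster points, a possibility left open in [5], but the pieces visited in their example are disjoint singletons. The convergence theorems of [10–12] are finite-dimensional and assume an angle condition or a Kurdyka–Łojasiewicz inequality, which is usually obtained from subanalyticity or definability.

### 1.2. Preliminaries on Moduli and Expansions

Let $\mathcal H$ be a real Hilbert space with scalar product $\langle\cdot\mid\cdot\rangle$, norm $|\cdot|$, distance $d$ and closed balls $B(x,\rho)$. We write $P_S(x)$ for the set of points of $S$ nearest to $x$. A set is *proximinal* if $P_S(x)$ is never empty. Such a set is closed.

**Definition 1.** A *modulus* is a nondecreasing function $b:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. A closed convex set $C$ with more than one point is *$b$-convex* if
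$$(\forall x,y\in C)\qquad B\big((x+y)/2,\ b(|x-y|)\big)\subset C.$$
A *$b$-expansion* of $S$ is a family of $b$-convex sets, of any cardinality, whose union is $S$. Its members are called *pieces*.

For example, a ball of radius $R$ is $b$-convex for $b(t)=t^2/(8R)$. To a modulus $b$ we associate
$$b^*(t)=t^2\sup_{0<s\le t}\frac{b(s)}{s^2}\in(0,+\infty]\qquad(t>0).$$
Then $b^*\ge b$ and $b^*(t)/t^2$ is nondecreasing. If $b(t)/t^2$ is nondecreasing near zero, then $b^*=b$ there. Our criterion is

$$\int_0^1\log^+\frac1{b^*(t)}\,dt<+\infty. \tag{L}$$

### 1.3. The Algorithm

Let $K\subset\mathcal H$ be nonempty, closed and convex. Let $(S_i)_{i\in I}$ be a finite family of proximinal sets, each with a given $b$-expansion.

**Definition 2.** Fix weights $\alpha_i>0$ with sum $1$, and put $\alpha=\min_i\alpha_i$. Fix $\lambda\in(0,1]$ and $x_0\in K$. The iterates are defined by

$$x_{n+1}=P_K\Big(x_n+\lambda_n\sum_{i\in I}\alpha_i(p_{i,n}-x_n)\Big),\qquad p_{i,n}\in P_{S_i}(x_n),\quad\lambda\le\lambda_n\le2-\lambda. \tag{2}$$

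The sequence is *consistent* if, for every $n$, there are pieces $C_{i,n}$ of $S_i$ such that
$$p_{i,n}\in C_{i,n}\quad(i\in I),\qquad K\cap\bigcap_{i\in I}C_{i,n}\ne\emptyset.$$

**Remark 1.** For $K=\mathcal H$, (2) is the parallel projection method, and consistency is condition C$_4$ of [1], in the form used in the proof of Theorem 1 there. For a single set $S$ and $\lambda_n=1$, (2) is the alternating method $x_{n+1}\in P_KP_S(x_n)$. In that case, every sequence is consistent as soon as every piece of $S$ meets $K$. The method of [1] also allows variable weights, blocks and longer steps, which (2) does not cover.

### 1.4. Contributions

Under (L), we prove that every consistent sequence has finite length and converges strongly to a solution (Theorem 1). No compactness, regularity or summability assumption is made. For *every* modulus violating (L), we construct divergent consistent sequences in $\mathbb R^3$, for both the alternating and the parallel method (Theorem 2). Thus the modulus $\exp(-t^{-\beta})$ guarantees convergence precisely when $\beta<1$. Finally, we show that there is no analogue of Theorem 1 for alternating projections between two nonconvex sets, even with a quadratic modulus (Theorem 3).

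The integral appearing in our length estimate has the same form as the growth condition of Bolte, Daniilidis, Ley and Mazet ([13], Section 4.2), which ensures the Kurdyka–Łojasiewicz inequality for a convex function. For convex sets in finite dimension, projections converge without any such condition. Theorem 2 shows that it becomes necessary once the iterates can pass through infinitely many pieces.

## 2. Three Lemmas on Uniform Convexity

Define a modulus $\hat b$ by $\hat b(0)=0$ and $\hat b(t)=\min\{t,b^*(t)\}/64$. Our first lemma explains why $b^*$ appears in (L). It is a version for sets of properties known for norms [14] and for functions [15]; see also [16].

**Lemma 1.** *Every $b$-convex set $C$ is $\hat b$-convex.*

**Proof.** We may assume $C\neq\mathcal H$. Take $x,y\in C$ with $t=|x-y|>0$. For $u\in[0,t]$, put $x_u=x+u(y-x)/t$, and let $\phi(u)$ be the radius of the largest closed ball centred at $x_u$ and contained in $C$. The function $\phi$ is concave and nonnegative. If $\phi(t/2)>t/16$, there is nothing to prove. Otherwise, it suffices to show that
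$$\phi(t/2)\ge \frac{t^2b(s)}{64s^2}\qquad(0<s\le t).$$
For $s>t/4$, this follows from $\phi(t/2)\ge b(t)\ge b(s)$.

Let $s\le t/4$. Concavity gives $0\le\phi\le2\phi(t/2)\le t/8$, so $\phi$ is $\frac12$-Lipschitz on $[t/4,3t/4]$. If $u\pm s$ lie in this interval and $w$ is a unit vector, the two points $x_{u\pm s}+\phi(u\pm s)w$ belong to $C$ and are at least $s$ apart. Applying Definition 1 to these points for every $w$, we get
$$\phi(u)\ge\tfrac12\big(\phi(u-s)+\phi(u+s)\big)+b(s).$$
Hence the sequence $\phi(t/2+js)+j^2b(s)$ is concave for $|j|\le N=\lfloor t/(4s)\rfloor$. It follows that $\phi(t/2)\ge N^2b(s)$, and $N\ge t/(8s)$. $\square$

The next lemma is a rescaled variant of inequality (7) in [1].

**Lemma 2.** *Let $C$ be $b$-convex, $x\in\mathcal H$, $p=P_C(x)$ and $z\in C$. Then $\langle x-p\mid p-z\rangle\ge0$, and for $0<t\le|p-z|$,*
$$\langle x-p\mid p-z\rangle\ge2\,|x-p|\,|p-z|\,\hat b(t)/t.$$

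**Proof.** Kolmogorov's criterion states that $\langle x-p\mid y-p\rangle\le0$ for all $y\in C$. This gives the first assertion. For the second, assume $x\ne p$ and take
$$y=p+\frac t2\,\frac{z-p}{|z-p|}+\hat b(t)\,\frac{x-p}{|x-p|},$$
which lies in $C$ by Lemma 1. $\square$

For $s>0$, define
$$\omega(s)=\inf_{t>0}\ t\max\Big\{1,\frac s{\hat b(t)}\Big\},\qquad\Phi(s)=\int_0^s\frac{\omega(u)}u\,du,$$
and put $\Phi(0)=0$. We have $s\le\omega(s)<\infty$. Moreover, $\omega$ is nondecreasing and $\omega(s)/s$ is nonincreasing.

**Lemma 3.** *If (L) holds, then $\Phi$ is finite.*

**Proof.** For $0<u\le\hat b(1)$, we have $\omega(u)\le\inf\{t\in(0,1]:\hat b(t)\ge u\}$. This infimum is the Lebesgue measure of $\{t\in(0,1):\hat b(t)<u\}$. By Tonelli's theorem,
$$\Phi(\hat b(1))\le\int_0^1\log\frac{\hat b(1)}{\hat b(t)}\,dt\le\int_0^1\Big(\log\frac1t+\log^+\frac1{b^*(t)}\Big)dt<\infty.$$
Finally, $\omega(u)/u$ is bounded for $u\ge\hat b(1)$. $\square$

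## 3. Strong Convergence without Summability

Let $(x_n)$ be generated by (2), and set
$$\delta_n=\Big(\sum_{i\in I}\alpha_i\,d(x_n,S_i)^2\Big)^{1/2},\qquad\kappa=\frac{\lambda\sqrt\alpha}6.$$
If $\delta_n=0$, then $x_n\in K\cap\bigcap_iS_i$ and the sequence is constant from then on. The following lemma does not require (L).

**Lemma 4.** *If $(x_n)$ is consistent, then*

- (i) $\delta_n^2-\delta_{n+1}^2\ge\frac\lambda2|x_{n+1}-x_n|^2$;
- (ii) $|x_{n+1}-x_n|\ge\kappa\,\delta_n^2/\omega(\delta_n)$ *whenever* $\delta_n>0$;
- (iii) $\delta_n\to0$.

**Proof.** Write $x=x_n$, $\delta=\delta_n$, $p_i=p_{i,n}$ and $d_i=|x-p_i|$. Put $v=x-x_{n+1}$ and $g=\sum_i\alpha_i(x-p_i)$. Since $x-v=P_K(x-\lambda_ng)$,

$$(\forall y\in K)\qquad\langle v-\lambda_ng\mid y-x+v\rangle\le0. \tag{3}$$

(i) Taking $y=x$ gives $|v|^2\le\lambda_n\langle g\mid v\rangle$. Therefore
$$\delta_{n+1}^2\le\sum_i\alpha_i|x-v-p_i|^2=\delta^2-2\langle g\mid v\rangle+|v|^2\le\delta^2-\Big(\frac2{\lambda_n}-1\Big)|v|^2,$$
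and $2/\lambda_n-1\ge\lambda/2$.

(ii) Choose $z\in K\cap\bigcap_iC_{i,n}$ and put $r=|x-z|$. Then $|g|\le\delta\le r$, so (3) with $y=z$ yields

$$\lambda_n\langle g\mid x-z\rangle\le\langle v\mid x-z\rangle+\lambda_n\langle g\mid v\rangle\le3r|v|. \tag{4}$$

On the other hand,

$$\langle g\mid x-z\rangle=\delta^2+\sum_i\alpha_i\langle x-p_i\mid p_i-z\rangle. \tag{5}$$

As $p_i\in C_{i,n}\subset S_i$, the point $p_i$ is the projection of $x$ onto $C_{i,n}$. Thus Lemma 2 applies to each term of the sum. Note also that $d_i\le\delta/\sqrt\alpha$ for all $i$, whence $\sum_i\alpha_id_i\ge\sqrt\alpha\,\delta$.

Fix $t>0$. If $r\le2\max\{t,\delta/\sqrt\alpha\}$, the first term in (5) gives
$$\frac{\langle g\mid x-z\rangle}r\ge\frac\delta2\min\Big\{\frac\delta t,\sqrt\alpha\Big\}.$$
Otherwise, $|p_i-z|\ge r/2\ge t$ for all $i$, and Lemma 2 gives
$$\frac{\langle g\mid x-z\rangle}r\ge\frac{\hat b(t)}t\sum_i\alpha_id_i\ge\sqrt\alpha\,\delta\,\frac{\hat b(t)}t.$$
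Since $\hat b(t)\le t$, in both cases (4) implies
$$|v|\ge\kappa\,\delta\,\frac{\min\{\delta,\hat b(t)\}}t=\frac{\kappa\,\delta^2}{t\max\{1,\delta/\hat b(t)\}}.$$
It remains to take the supremum over $t$.

(iii) By (i), $(\delta_n)$ is nonincreasing and $|x_{n+1}-x_n|\to0$. If no $\delta_n$ vanishes, (ii) gives $\kappa\delta_n^2\le\omega(\delta_0)|x_{n+1}-x_n|\to0$. $\square$

Assertion (ii) is an inequality of Kurdyka–Łojasiewicz type in which the point $z$ no longer appears. We can therefore conclude by the usual finite length argument [12,13].

**Theorem 1.** *Assume (L). Every consistent sequence generated by (2) converges strongly to a point $x^*\in K\cap\bigcap_{i\in I}S_i$, and*
$$|x_n-x^*|\le\sum_{k\ge n}|x_{k+1}-x_k|\le\frac{24}{\lambda^2\sqrt\alpha}\,\Phi(\delta_n).$$

**Proof.** If $\delta_k>0$, Lemma 4 gives
$$\frac{\kappa\,\delta_k^2}{\omega(\delta_k)}\,|x_{k+1}-x_k|\le|x_{k+1}-x_k|^2\le\frac4\lambda\,\delta_k(\delta_k-\delta_{k+1}).$$
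As $\omega(s)/s$ is nonincreasing, we deduce that
$$|x_{k+1}-x_k|\le\frac4{\lambda\kappa}\int_{\delta_{k+1}}^{\delta_k}\frac{\omega(s)}s\,ds.$$
This also holds if $\delta_k=0$. Summing over $k\ge n$ gives the length estimate, whose right-hand side is finite by Lemma 3. Hence $(x_n)$ is a Cauchy sequence in $K$. Its limit lies in each closed set $S_i$ by Lemma 4(iii). $\square$

## 4. Necessity of the Integral Condition

We place thin, gently sloping ellipsoids above a spiral. The iterates slide along one ellipsoid towards the place where it meets the plane. Before they get more than halfway, they are captured by the tip of the next one. Each ellipsoid is only four times lower than its predecessor, and the failure of (L) allows their lengths to have an infinite sum. The use of a spiral accumulating on a circle is borrowed from [6].

We write
$$e(\theta)=(\cos\theta,\sin\theta),\qquad\gamma(\theta)=(1+1/\theta)\,e(\theta)\qquad(\theta\ge1).$$
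Note that $\gamma'(\theta)=e'(\theta)+O(1/\theta)$ and that $\gamma''$ is bounded. In this section, $K=\mathbb R^2\times\{0\}$ is identified with $\mathbb R^2$, and the third coordinate of a point of $\mathbb R^3$ is called its *height*.

**Theorem 2.** *Let $b$ be a modulus for which (L) fails. There is a compact set $S\subset\mathbb R^3$, with a $b$-expansion into solid ellipsoids which all meet $K$, having the following properties.*

- (i) *For every $x_0$ in some nonempty relatively open subset of $K$, the set of cluster points of every sequence $x_{n+1}\in P_KP_S(x_n)$ is the unit circle of $K$.*
- (ii) *Let $\sigma$ be the reflection in $K$. For a suitable choice of the projections, each of these sequences is also a consistent sequence of the parallel method $x_{n+1}=(p_{1,n}+p_{2,n})/2$ for $S_1=S$ and $S_2=\sigma(S)$.*

**Proof.** **The scales.** The nondecreasing function $b^*(t)/t^2$ tends to $0$ as $t\to0$, since otherwise (L) would hold. For $k\ge1$, put
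$$h_k=4^{-k},\qquad\varepsilon_k=\frac{h_k}{100},\qquad\tau_k=\sup\{t\in(0,1]:b^*(t)\le\varepsilon_k/2\},\qquad t_k=\min\Big\{\frac1k,\frac{\tau_k}4\Big\}.$$
The sequences $(\tau_k)$ and $(t_k)$ are positive and nonincreasing. Since (L) fails,
$$\sum_k\tau_k=\int_0^1\operatorname{Card}\Big\{k\ge1:4^k\le\frac1{200\,b^*(t)}\Big\}\,dt=+\infty.$$
By Cauchy's condensation test, $\sum_j2^j\tau_{2^j}$ diverges. So does $\sum_j\min\{1,2^j\tau_{2^j}/4\}$, and therefore so does $\sum_kt_k$. Also, $b^*(t)=o(t^2)$ implies $2^k\tau_k\to\infty$. Setting $\theta_k=t_1+\dots+t_{k-1}\le1+\log k$, we obtain

$$b^*(3t_k)\le\varepsilon_k/2,\qquad h_k=o(t_k^2),\qquad\theta_k\to\infty,\qquad t_k\theta_k\to0. \tag{6}$$

From now on, all indices are at least $k_0$, a sufficiently large integer.

**The pieces.** Let $y_k=\gamma(\theta_k)$. For $u\in[0,2]$, define
$$q_k(u)=y_k+u(y_{k+1}-y_k),\qquad a_k(u)=\big(q_k(u),\ h_k(1-u/2)\big).$$
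Since $|y_{k+1}-y_k|=(1+o(1))t_k$, the length $L_k$ of the segment $a_k([0,2])$ lies in $[2\varepsilon_k,3t_k]$. Let $E_k$ be the solid ellipsoid of revolution with this segment as its major axis and with both minor semi-axes equal to $\varepsilon_k$. It contains the point $a_k(2)\in K$.

The set $E_k$ is the image of the unit ball under an affine map with singular values $L_k/2$, $\varepsilon_k$, $\varepsilon_k$. Two points of $E_k$ at distance $s>0$ have preimages at least $2s/L_k$ apart. Their midpoint is therefore the centre of a ball contained in $E_k$, of radius
$$\frac{\varepsilon_k}8\Big(\frac{2s}{L_k}\Big)^2=\frac{\varepsilon_k}2\,\frac{s^2}{L_k^2}\ge b^*(L_k)\frac{s^2}{L_k^2}\ge b(s).$$
Thus $E_k$ is $b$-convex.

Choose $R\in(0,1/2]$ so small that $b(s)\le s^2/(8R)$ on $[0,2R]$. Let $T$ be the union of the balls of $\mathbb R^3$ with radius $R$ and centres $(1-R)e(\theta)\in K$. These balls are $b$-convex and meet $K$. The set $T$ is compact, lies in the unit ball, and contains the unit circle of $K$. The ellipsoids accumulate only on this circle, so
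$$S=T\cup\bigcup_{k\ge k_0}E_k$$
is compact.

Each point of $E_k$ is within $\varepsilon_k$ of its orthogonal projection $a_k(u)$ onto the major axis. We call $u$ its *parameter*. The points with parameter at most $1$ form the *upper half* of $E_k$, and their heights lie in $[0.49h_k,1.01h_k]$. Let $\vartheta_k(u)$ be the continuous polar angle of $q_k(u)$ with $\vartheta_k(0)=\theta_k$. This function is increasing, and it satisfies $\vartheta_k(1)=\theta_{k+1}$ and $\vartheta_k(u)=\theta_k+O(t_k)$.

**The iterates.** Let $x_0$ lie in the projection onto $K$ of the upper half of $E_{k_0}$. This projection has nonempty interior in $K$. Let $p_n\in P_S(x_n)$ and $x_{n+1}=P_K(p_n)$. By Claim 2 below and induction, $p_n$ lies in the upper half of some $E_{k_n}$, with parameter $u_n$, and the angles $\varphi_n=\vartheta_{k_n}(u_n)$ satisfy
$$|\varphi_{n+1}-\varphi_n|\le4h_{\min\{k_n,k_{n+1}\}}.$$
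Every piece meets $K$, so the sequence is consistent. Lemma 4(iii) then gives
$$0.49\,h_{k_n}\le|x_n-p_n|\to0.$$
Hence $k_n\to\infty$. It follows that $\varphi_n\to\infty$, that $\varphi_{n+1}-\varphi_n\to0$, and that $|x_{n+1}-e(\varphi_n)|\to0$. This proves (i).

For (ii), take $p_{1,n}=p_n$ and $p_{2,n}=\sigma(p_n)$. As $x_n\in K$, these are projections of $x_n$ onto $S$ and $\sigma(S)$, and their midpoint is $x_{n+1}$. The sequence is consistent because each piece of $S$ meets its mirror image. $\square$

It remains to establish two claims. In both, $j,k\ge k_0$ and $m=\min\{j,k\}$.

**Claim 1.** *We have $|q_j(u)|>1+2h_j$ for $u\in[0,2]$. Moreover, suppose that $u\in[0,2]$, $v\in[0,1]$ and $|q_j(u)-q_k(v)|\le2h_m$. Then*

- (i) $|\vartheta_j(u)-\vartheta_k(v)|\le4h_m$;
- (ii) $u<1$ *if* $j>k$, *and* $u<5/4$ *if* $j<k$.

**Proof.** The function $D_j(u)=|q_j(u)|-1-1/\vartheta_j(u)$ vanishes at $0$ and $1$. As $j\to\infty$, uniformly on $[0,2]$, we have $|q_j|\to1$, $|q_j'|=(1+o(1))t_j$ and $\langle q_j'\mid q_j\rangle=o(t_j)$. Consequently,
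$$\frac{d^2}{du^2}|q_j|=\frac{|q_j'|^2}{|q_j|}-\frac{\langle q_j'\mid q_j\rangle^2}{|q_j|^3}=(1+o(1))t_j^2.$$
Since $\vartheta_j'=O(t_j)$, $\vartheta_j''=O(t_j^2)$ and $\vartheta_j\to\infty$, we also have $(1/\vartheta_j)''=o(t_j^2)$. Thus $t_j^2/2\le D_j''\le2t_j^2$. The interpolation formula $D_j(u)=\frac12u(u-1)D_j''(\xi)$, valid for some $\xi\in[0,2]$, now yields

$$|D_j|\le2t_j^2\ \text{ on }[0,2],\qquad D_j\le0\ \text{ on }[0,1],\qquad D_j\ge t_j^2/13\ \text{ on }[5/4,2]. \tag{7}$$

In particular, $|q_j(u)|-1\ge1/(\theta_j+1)-2t_j^2>2h_j$ by (6).

(i) Both points lie outside the unit disc, so the angle between them is at most $\pi h_m$. Hence $\vartheta_j(u)-\vartheta_k(v)$ is within $4h_m$ of $2\pi\nu$ for some integer $\nu$. Comparing the norms of the two points gives

$$\Big|D_j(u)-D_k(v)+\frac1{\vartheta_j(u)}-\frac1{\vartheta_k(v)}\Big|\le2h_m. \tag{8}$$

If $\nu\ne0$, the two angles differ by at least $6$, and the smaller is at most $\theta_m+1$. Their reciprocals then differ by at least $\theta_m^{-2}$. By (7) and (8), $\theta_m^{-2}\le4t_m^2+2h_m$, which contradicts (6). Thus $\nu=0$.

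(ii) If $j>k$ and $u\ge1$, then
$$\vartheta_j(u)-\vartheta_k(v)\ge\theta_{k+2}-\theta_{k+1}=t_{k+1}>16h_{k+1}=4h_k,$$
contrary to (i). If $j<k$ and $u\ge5/4$, then (i), (7) and (8) give $t_j^2/13\le6h_j$, contrary to (6). $\square$

**Claim 2.** *Let $p$ be a point of the upper half of $E_k$ with parameter $v$. Let $x=P_K(p)$ and $p'\in P_S(x)$. Then $p'$ lies in the upper half of some $E_j$, and its parameter $u$ satisfies $|\vartheta_j(u)-\vartheta_k(v)|\le4h_m$.*

**Proof.** We have $|x-q_k(v)|\le\varepsilon_k$ and $|x-p'|\le|x-p|\le1.01h_k$. Claim 1 gives $|x|>1+1.99h_k$, so $p'\notin T$. Hence $p'$ belongs to some $E_j$, with parameter $u$, and
$$|q_j(u)-q_k(v)|\le\varepsilon_j+1.01h_k+\varepsilon_k\le2h_m.$$
The angle estimate follows from Claim 1(i). Suppose that $u>1$. Claim 1(ii) leaves two cases.

- If $j<k$, then $u<5/4$. The height of $p'$ therefore exceeds $3h_j/8-\varepsilon_j=0.365h_j>1.01h_k$. This contradicts the bound on $|x-p'|$.
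- If $j=k$, write $h=h_k$ and $w=|q_k(u)-q_k(v)|\le2h$. Then $u-1\le u-v=O(h_k/t_k)$, so $u\le1.1$ and
$$|x-p'|\ge\sqrt{w^2+(0.45h)^2}-2\varepsilon_k.$$
The point $y_{k+1}=q_k(1)$ lies between $q_k(v)$ and $q_k(u)$. The tip $a_{k+1}(0)=(y_{k+1},h/4)$ of the next ellipsoid thus satisfies
$$|x-a_{k+1}(0)|\le\sqrt{w^2+(0.25h)^2}+\varepsilon_k.$$
The two square roots differ by at least $0.14h^2/(4.1h)>3\varepsilon_k$. Hence $a_{k+1}(0)\in S$ is strictly closer to $x$ than $p'$ is, a contradiction.

Therefore $u\le1$. $\square$

Theorems 1 and 2, together with Remark 1, answer the question of Section 1.1.

**Corollary 1.** *For any modulus $b$, the following statements are equivalent.*

- (a) *Condition (L) holds.*
- (b) *For all data as in Section 1.3, every consistent sequence generated by (2) converges strongly.*
- (c) *For every plane $K\subset\mathbb R^3$ and every compact $S\subset\mathbb R^3$ with a $b$-expansion whose pieces all meet $K$, every sequence $x_{n+1}\in P_KP_S(x_n)$ converges.*
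- (d) *For any two compact subsets of $\mathbb R^3$ with $b$-expansions, every consistent sequence $x_{n+1}=(p_{1,n}+p_{2,n})/2$ converges.*

**Remark 2.** The plane in Theorem 2(i) cannot be replaced by a line. Suppose that $K$ is a line and that $(x_n)$ is bounded and consistent. By Lemma 4, its cluster points form a segment of solutions. If this segment were nondegenerate, it would contain an iterate, and the sequence would stop there.

## 5. Alternating between Two Nonconvex Sets

The method of [1] includes cyclic projections ([1], Remark 2). For these, intersection of consecutive pieces does not ensure convergence, even when the pieces are as convex as balls. We adapt the example of [6] by attaching a pointed lens to each point of a discrete spiral. The steps must decrease fast enough for the iterates to avoid the previous lens, yet slowly enough to have an infinite sum.

**Theorem 3.** *Let $c>0$ and $b(t)=ct^2$, and let $M\ge1$ be an integer. There are compact sets $S_1,S_2\subset\mathbb R^2$ with $b$-expansions, and a sequence $(x_n)$ obtained by projecting alternately onto $S_1$ and $S_2$, such that:*

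- (i) *each of these projections is unique;*
- (ii) *each $x_n$ lies in a piece $C_n$ of the corresponding set, and $C_n\cap\dots\cap C_{n+M}\ne\emptyset$ for every $n$;*
- (iii) *the cluster points of $(x_n)$ form a circle.*

**Proof.** After a homothety, we may assume $c=1/32$. Put
$$d_n=\frac1{10Mn},\qquad\ell_n=2\sqrt{Md_n}.$$
Let $\psi_1=1$, and let $\psi_{n+1}$ be the least number above $\psi_n$ such that $|\gamma(\psi_{n+1})-\gamma(\psi_n)|=d_n$. Set $x_n=\gamma(\psi_n)$. Since $\gamma$ is Lipschitz and $\sum d_n=\infty$, we have $\psi_n\to\infty$. The estimates on $\gamma'$ and $\gamma''$ then show that $\psi_{n+1}-\psi_n=(1+o(1))d_n$, that $\psi_n=O(\log n)$, and that consecutive steps make an angle $O(d_n)$. In particular, (iii) holds. We keep only the indices $n\ge n_0$, with $n_0$ large.

**The pieces.** Let *frame $n$* be the positively oriented orthonormal coordinate system $(\xi,\zeta)$ with origin $x_n$ and $\xi$-axis directed along $x_n-x_{n-1}$. In this frame, define
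$$C_n=\{(\xi,\zeta):\ \zeta^2\le\xi\le2\ell_n\zeta-\zeta^2\}.$$
This set contains $x_n$, and its points satisfy

$$0\le\zeta\le\ell_n,\qquad0\le\xi\le2\ell_n\zeta. \tag{9}$$

We may assume $\ell_n\le1/4$, so that $C_n\subset B(x_n,2\ell_n)$.

To check that $C_n$ is $b$-convex, let $f$ be either $\xi-\zeta^2$ or $2\ell_n\zeta-\zeta^2-\xi$. Take two points of $C_n$ at distance $s\le1$, and let $\Delta$ denote increments between them. As $f\ge0$ on $C_n$, its value at their midpoint is at least $|\Delta f|/2+(\Delta\zeta)^2/4$. Moreover, $|\Delta f|\ge|\Delta\xi|-|\Delta\zeta|/2$. Hence either $|\Delta\zeta|\ge s/2$ or $|\Delta f|\ge s/2$, and the value at the midpoint is at least $s^2/16$. Since $|\nabla f|\le2$ within distance $1/32$ of $C_n$, the ball of radius $s^2/32$ about the midpoint lies in $C_n$.

Let $S_1$ be the union of the closed unit disc and the $C_n$ with $n$ odd. Define $S_2$ in the same way with $n$ even. Both sets are compact, and the disc is $b$-convex.

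**Common points.** Consider the point with coordinates $(5Md_n/2,\ell_n/2)$ in frame $n$. For $0\le l\le M$, frame $n+l$ is obtained from frame $n$ by a translation $(ld_n,0)+O(d_n^2)$ and a rotation of angle $O(d_n)$. In frame $n+l$, our point therefore satisfies
$$\xi=(5M/2-l+o(1))d_n,\qquad\zeta^2=(M+o(1))d_n,\qquad2\ell_{n+l}\zeta-\zeta^2=(3M+o(1))d_n.$$
It thus belongs to $C_{n+l}$, which proves (ii).

**The projections.** In frame $n+1$, we have $x_n=(-d_n,0)$. By (9), the unique point of $C_{n+1}$ nearest to $x_n$ is $x_{n+1}$, at distance $d_n$. The unit disc is at distance $1/\psi_n>d_n$. It remains to prove that $d(x_n,C_j)>d_n$ for $j\notin\{n,n+1\}$.

Let $j=n-1$. In frame $j$, we have $x_n=(d_j+O(d_j^3),O(d_j^2))$. The last inequality in (9) gives
$$d(x_n,C_j)\ge\frac{d_j+O(d_j^{5/2})}{\sqrt{1+16Md_j}}=d_j\big(1-8Md_j+o(d_j)\big).$$
This exceeds $d_n=d_j(1-10Md_j+o(d_j))$.

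Now let $|j-n|\ge2$ and $m=\min\{j,n\}$, and suppose that $d(x_n,C_j)\le d_n$. Then $|x_n-x_j|=O(m^{-1/2})$. Comparing angles and norms, we find an integer $\nu$ such that
$$\psi_n-\psi_j=2\pi\nu+O(m^{-1/2}),\qquad\frac1{\psi_n}-\frac1{\psi_j}=O(m^{-1/2}).$$
Since $m^{-1/2}\psi_m^2\to0$, we must have $\nu=0$, as in Claim 1. Thus $\psi_n-\psi_j=o(1)$ and $j/n=1+o(1)$, uniformly as $m\to\infty$. Consequently, $x_n-x_j$ has length $(1+o(1))|n-j|d_n$ and makes an angle $o(1)$ with the $\xi$-axis of frame $j$. By (9), $C_j$ lies in a cone of aperture $o(1)$ about the $\zeta$-axis. Therefore
$$d(x_n,C_j)\ge(1-o(1))|n-j|\,d_n>d_n,$$
a contradiction. $\square$

## 6. Application to Explicit Moduli

**Corollary 2.** *Let $(x_n)$ be a consistent sequence generated by (2).*

- (i) *If $b(t)\ge ct^\mu$ near zero, with $c>0$ and $\mu\ge2$, then $(x_n)$ converges to a solution $x^*$, and $|x_n-x^*|=O(n^{-1/(2\mu-2)})$.*
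- (ii) *If $b(t)=\exp(-t^{-\beta})$ near zero, with $0<\beta<1$, then $(x_n)$ converges to a solution $x^*$, and $|x_n-x^*|=O((\log n)^{1-1/\beta})$. For $\beta\ge1$, divergent consistent sequences exist.*

**Proof.** We may assume that no $\delta_n$ vanishes. By Lemma 4,

$$\delta_n^2-\delta_{n+1}^2\ge\frac{\lambda\kappa^2}2\,\frac{\delta_n^4}{\omega(\delta_n)^2}. \tag{10}$$

If positive numbers satisfy $r_n-r_{n+1}\ge c'r_n^{1+\eta}$ with $c',\eta>0$, then convexity gives $r_{n+1}^{-\eta}-r_n^{-\eta}\ge c'\eta$, so $r_n=O(n^{-1/\eta})$. We apply this to $r_n=\delta_n^2$.

(i) Condition (L) holds, and both $\omega(s)$ and $\Phi(s)$ are $O(s^{1/\mu})$ as $s\to0$. Using (10) with $\eta=1-1/\mu$, we get $\delta_n=O(n^{-\mu/(2\mu-2)})$. Theorem 1 gives the stated rate.

(ii) Here $b^*=b$ near zero, so (L) holds exactly when $\beta<1$. In that case, $\omega(s)=O((\log\frac1s)^{-1/\beta})$ and $\Phi(s)=O((\log\frac1s)^{1-1/\beta})$. Since $\omega(\delta_n)$ is bounded, (10) gives $\delta_n=O(n^{-1/2})$, and Theorem 1 applies. For $\beta\ge1$, use Theorem 2. $\square$

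## 7. Conclusions and Open Questions

For consistent sequences of the method (2), the summability hypothesis (1) can be dropped exactly for the moduli satisfying (L). The size of the modulus, which has no bearing on whether projections onto uniformly convex sets converge, is thus decisive for infinite unions of such sets.

Two questions remain open. First, in Theorems 2(ii) and 3, only pieces used at the same or nearby steps are required to meet. We do not know which moduli guarantee convergence when every piece of one nonconvex set meets every piece of the other. Second, we do not know which safeguards would allow Theorem 1 to be extended to the extrapolated steps of [1,4].

## References

1. Chrétien, S.; Bondon, P. Projection methods for uniformly convex expandable sets. *Mathematics* **2020**, *8*, 1108.
2. Chrétien, S.; Bondon, P. Cyclic projection methods on a class of nonconvex sets. *Numer. Funct. Anal. Optim.* **1996**, *17*, 37–56.
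3. Gurin, L.; Polyak, B.T.; Raik, È.V. The method of projections for finding the common point of convex sets. *Zh. Vychisl. Mat. Mat. Fiz.* **1967**, *7*, 1211–1228.
4. Ottavy, N. Strong convergence of projection-like methods in Hilbert spaces. *J. Optim. Theory Appl.* **1988**, *56*, 433–461.
5. Combettes, P.L.; Trussell, H.J. Method of successive projections for finding a common point of sets in metric spaces. *J. Optim. Theory Appl.* **1990**, *67*, 487–507.
6. Bauschke, H.H.; Noll, D. On cluster points of alternating projections. *arXiv* **2013**, arXiv:1307.2712.
7. Dao, M.N.; Tam, M.K. Union averaged operators with applications to proximal algorithms for min-convex functions. *J. Optim. Theory Appl.* **2019**, *181*, 61–94.
8. Alcantara, J.H.; Lee, C.-P. Global convergence and acceleration of projection methods for feasibility problems involving union convex sets. *arXiv* **2022**, arXiv:2202.10052.
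9. Censor, Y.; Zaslavski, A.J. An iterative process for the feasibility-seeking problem with sets that are unions of convex sets. *arXiv* **2025**, arXiv:2504.04912.
10. Noll, D.; Rondepierre, A. On local convergence of the method of alternating projections. *Found. Comput. Math.* **2016**, *16*, 425–455.
11. Noll, D. Alternating projections with applications to Gerchberg–Saxton error reduction. *arXiv* **2021**, arXiv:2104.02161.
12. Attouch, H.; Bolte, J.; Svaiter, B.F. Convergence of descent methods for semi-algebraic and tame problems: Proximal algorithms, forward-backward splitting, and regularized Gauss–Seidel methods. *Math. Program.* **2013**, *137*, 91–129.
13. Bolte, J.; Daniilidis, A.; Ley, O.; Mazet, L. Characterizations of Łojasiewicz inequalities and applications. *arXiv* **2008**, arXiv:0802.0826.
14. Figiel, T. On the moduli of convexity and smoothness. *Studia Math.* **1976**, *56*, 121–155.
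15. Vladimirov, A.A.; Nesterov, Yu.E.; Chekanov, Yu.N. On uniformly convex functionals. *Vestnik Moskov. Univ. Ser. XV Vychisl. Mat. Kibernet.* **1978**, no. 3, 12–23.
16. Balashov, M.V.; Repovš, D. Uniform convexity and the splitting problem for selections. *arXiv* **2009**, arXiv:0908.1216.
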